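\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{in}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A tree construction for\\ higher dimensional Erd\H{o}s--Szekeres numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g^{(d)}(k)$ be the number of points in general position in $\R^d$ needed to force a \emph{$k$-gon}, that is, $k$ points in convex position. Let $h^{(d)}(k)$ be the number needed to force a \emph{$k$-hole}, a $k$-gon with no further point in its convex hull. Both numbers equal $2k-d-1$ for $d+2\le k\le \frac{3d}{2}+1$, and Scheucher used SAT solvers to bound the next values for $d\le 5$ from above. The known lower bounds, however, remain almost linear in $k$ until $k$ is exponential in~$d$.

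In this article, we give a construction that improves both lower bounds. For all $d\ge2$ and $n\ge d+2$ we find $n$ points in general position in $\R^d$ whose holes have only $(\log n)^{O(\log d)}$ points. In particular, for fixed $\varepsilon>0$, holes of size $2^{\varepsilon d}$ cannot be forced with fewer than $2^{2^{\Omega(d/\log d)}}$ points. For gons we show $g^{(d)}(k)\ge k\cdot 2^{\Omega(\sqrt{\log k})}$ for $d\le k^{1-\varepsilon}$, and that $g^{(d)}(k)/k$ tends to infinity as soon as $k/d$ outgrows every power of $\log d$.
\end{abstract}

\section{Introduction}

A finite set $P\subset\R^d$ is \emph{in general position} if no hyperplane contains $d+1$ of its points. A \emph{$k$-gon} of $P$ is a set of $k$ points of $P$ in convex position, and it is a \emph{$k$-hole} if its convex hull contains no other point of~$P$. Erd\H{o}s and Szekeres \cite{ES} proved that large sets cannot avoid $k$-gons, whereas Horton \cite{Horton} found arbitrarily large planar sets without $7$-holes.

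As in \cite{Scheucher}, we write $g^{(d)}(k)$ and $h^{(d)}(k)$ for the smallest $n$ such that every set of at least $n$ points in general position in $\R^d$ has a $k$-gon and a $k$-hole, respectively. The latter may be infinite, and $k\le g^{(d)}(k)\le h^{(d)}(k)$. A gon or hole in a generic projection of $P$ lifts to a gon or hole of~$P$. Hence every lower bound passes to smaller dimensions. Throughout, $d\ge2$ and $\log$ denotes the binary logarithm.

\subsection{Higher dimensions}

Most work on $g^{(d)}(k)$ treats the dimension as a constant. K\'arolyi and Valtr \cite{KV} constructed sets of $n$ points whose gons have $O_d((\log n)^{d-1})$ points. In the other direction, Pohoata and Zakharov \cite{PZ} proved $g^{(d)}(k)=2^{o(k)}$ for $d\ge3$, and Shao \cite{Shao} lowered the exponent to $O(k^{32/33}\log k)$. Because of its dependence on $d$, the bound of K\'arolyi and Valtr becomes superlinear only when $k$ is exponential in~$d$.

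\subsection{Higher dimensional holes}

Let $H(d)$ be the largest $k$ for which $h^{(d)}(k)$ is finite. Valtr \cite{Valtr} showed $2d+1\le H(d)\le d^{d+o(d)}$. Bukh, Chao and Holzman \cite{BCH} improved the upper bound to $O(4^d d\log d)$, and they suspect that $H(d)$ is indeed exponential. These constructions say nothing about $h^{(d)}(k)$ for $k\le 2^d$.

\subsection{Precise values}

Bisztriczky, Harborth and Soltan \cite{BS,BH} (see also \cite{MS}) determined
\[
g^{(d)}(k)=h^{(d)}(k)=2k-d-1\qquad\text{for } d+2\le k\le \tfrac{3d}{2}+1 .
\]
Just outside this range, Scheucher \cite{Scheucher} proved $g^{(3)}(7)=13$, $h^{(3)}(7)\le14$, $h^{(4)}(8)\le13$ and $h^{(5)}(9)\le13$ with computer assistance. All these numbers are at most $2k$, and one may ask how far a linear upper bound can extend.

For $k\le 2^d$, the published lower bounds known to us are linear in~$k$. The standard device of replacing each point by a tiny copy of the whole set raises them to $k^{1+\Omega(1/\log d)}$. This is still $O(k)$ when $k$ is polynomial in $d$, and $k^{1+o(1)}$ whenever $d\to\infty$.

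\section{Our results}

Our first result shows that large holes can be avoided in very large sets.

\begin{theorem}\label{thm:holes}
There is a constant $C$ with the following property. Let $d,n\ge2$ and $m=\lceil\log(d+1)\rceil$. Then there are $n$ points in general position in $\R^d$ whose holes have at most $(Cm\log n)^{2m+1}$ points. Consequently, for all $k\ge2$,
\[
\log h^{(d)}(k)\ \ge\ \frac{k^{1/(2m+1)}}{Cm}.
\]
\end{theorem}

Thus $h^{(d)}(k)$ is superpolynomial in $k$ once $\log k/(\log d\cdot\log\log 2d)\to\infty$. If exponentially large holes always exist, as suspected in \cite{BCH}, then the number of points needed to force them is at least doubly exponential in $d/\log d$.

Our second result concerns gons, and hence also holes. It starts much closer to the range of the known precise values.

\begin{theorem}\label{thm:gons}
There is a constant $c>0$ such that, for all $d\ge2$ and $k\ge 2d$,
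\[
g^{(d)}(k)\ \ge\ c\,k\cdot 2^{\,cL/(\sqrt L+\log\log 2d)},\qquad\text{where } L=\log(k/d).
\]
\end{theorem}

In particular, $g^{(d)}(k)/k\to\infty$ whenever $\log(k/d)/\log\log 2d\to\infty$. So, whatever its slope, no upper bound of the form $O(k)$ holds that far from the diagonal $k=d$.

\begin{corollary}\label{cor:product}
For all sufficiently large $d$ and all $k\ge d^2$ we have $g^{(d)}(k)\ge k^{1+c'/\sqrt{\log d}}$, where $c'>0$ is a constant.
\end{corollary}

Table~\ref{tab} compares the old and the new bounds in three ranges.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|lll}
range & number & previous bound & new bound\\\hline
$k=d^{a}$, $a>1$ fixed & $g^{(d)}(k)$, $h^{(d)}(k)$ & $\Omega(k)$ & $k\cdot2^{\Omega(\sqrt{\log k})}$\\
$k=2^{(\log d)^3}$ & $h^{(d)}(k)$ & $k^{1+o(1)}$ & $2^{2^{\Omega((\log d)^2)}}$\\
$k=2^{\varepsilon d}$, $0<\varepsilon<1$ fixed & $h^{(d)}(k)$ & $k^{1+o(1)}$ & $2^{2^{\Omega(d/\log d)}}$
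\end{tabular}
\caption{Lower bounds as $d\to\infty$.}\label{tab}
\end{table}

Both theorems come from one construction. The coordinates of a point correspond to the leaves of a balanced binary tree, and every inner node stretches its right subtree by a random amount. Whether a point can be separated from the others is then decided along a single path of the tree. These paths have length about $\log d$, so in several respects the set behaves like a set of dimension $\log d$.

The construction builds on known ideas. The stretching step realizes a union of oriented matroids in the sense of Lawrence and Weinberg \cite{LW}. If the tree is a caterpillar, it gives the stretched grid and the stair-convexity of Bukh, Matou\v{s}ek and Nivasch \cite{BMN}. Approximating convex sets by members of a small family is the usual way to bound holes in random sets (see \cite{BGS} for the plane). The greedy step in Section~\ref{sec:gons} is a container argument in the style of Kleitman and Winston \cite{KW}. Our contribution is the use of a balanced tree, together with the two estimates in Lemmas~\ref{lem:approx} and~\ref{lem:light}.

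\section{Preliminaries}\label{sec:prelim}

Given $d\ge2$, we put $m=\lceil\log(d+1)\rceil$ and $r=2^m$. Then $m\ge2$ and $d+1\le r\le 2d$. By projection, it suffices to construct point sets in $\R^{r-1}$. Let $n\ge r$, $M=n^4$ and $[M]=\{1,\dots,M\}$.

\begin{definition}[Labels]
Let $\Omega_0=\{-1,+1\}$ and $\Omega_i=[M]\times\Omega_{i-1}\times\Omega_{i-1}$. The elements of $\Omega_i$ are called \emph{labels}.
\end{definition}

We view a label $p=(s,y,z)$ as a complete binary tree with the number $s$ at the root, left subtree $y$ and right subtree~$z$. So $p$ has a number $p_v\in[M]$ at each inner node $v$ and a sign at each leaf. A label is \emph{positive} if all its signs are $+1$, and $Q_i\subset\Omega_i$ is the set of positive labels. We write $\mu$ for the uniform probability measure on $\Omega_i$ or on $Q_i$, depending on the context.

A set of labels is \emph{generic} if no two of them have the same number at the same inner node. With probability at least $1-rn^2/(2M)\ge 7/8$, $n$ independent uniform labels from $\Omega_m$ or $Q_m$ are distinct and form a generic set.

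Next we turn labels into vectors. Let $R=8r^2$. We define $V_i\colon\Omega_i\to\R^{2^i}$ by $V_0(\sigma)=\sigma$ and
\[
V_i(s,y,z)=\bigl(V_{i-1}(y),\ \Lambda_i^{\,s}\,V_{i-1}(z)\bigr),\qquad \Lambda_i=2R^2\Delta_{i-1}^2 ,
\]
where $\Delta_{i-1}$ is the largest absolute value of a coordinate of any $V_{i-1}(y)$. The coordinates of $V=V_m$ are indexed by the $r$ leaves. They have absolute value at least $1$, and their signs are those of the label.

Let $P\subset\Omega_m$ be a generic set whose labels all have the same sign at the first leaf. For $p\in P$, multiply each coordinate of $V(p)$ by its own factor from $[1,2]$, and call the result $X(p)$. Each $r\times r$ determinant is a nonzero polynomial in these factors, so we can choose them such that any $r$ of the vectors $X(p)$ are linearly independent. Dividing each $X(p)$ by its first coordinate gives a set in general position in the hyperplane $\{x_1=1\}\cong\R^{r-1}$. We identify $P$ with this point set.

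If $a\in P$ lies outside the convex hull of $S\subset P$, then there is a linear functional $f$ on $\R^r$ with
\begin{equation}\label{eq:sep}
f(X(a))<0<f(X(b))\qquad\text{for all } b\in S .
\end{equation}
Write $f(X(a))=\sum_\rho t_\rho$ with $t_\rho=f_\rho X(a)_\rho$, and let $t_\lambda$ be the smallest term. As the sum is negative,
\begin{equation}\label{eq:term}
t_\lambda<0\qquad\text{and}\qquad |t_\rho|\le r\,|t_\lambda|\quad\text{for all leaves }\rho .
\end{equation}

\subsection{Gons and holes}

We now express holes and gons in terms of labels. Let $a,b\in Q_i$ and let $\lambda$ be a leaf. We say that $b$ lies \emph{strictly beyond $a$ in direction $\lambda$} if $b_v<a_v$ at every node $v$ where the path from the root to $\lambda$ turns left, and $b_v>a_v$ at every node where it turns right. For $S\subset Q_i$ let
\[
\inn(S)=\{a\in Q_i:\text{for every leaf $\lambda$, some $b\in S$ lies strictly beyond $a$ in direction $\lambda$}\}.
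\]
We define $\cl(S)$ in the same way with weak inequalities. Note that $S\subset\cl(S)$.

\begin{lemma}\label{lem:inside}
Let $P\subset Q_m$ be generic. If $S$ is a hole of $P$, then $\inn(S)\cap P=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $b$ lies strictly beyond $a$ in direction $\lambda$. We claim that the ratio $V(b)_\lambda/V(a)_\lambda$ is at least $R$ times the ratio $V(b)_\rho/V(a)_\rho$ at any other leaf~$\rho$. To see this, let $v$ be the lowest common ancestor of $\lambda$ and $\rho$, and let $i$ be its height. The nodes above $v$ contribute the same factor to both ratios, and the nodes below $v$ contribute a factor in $[1/\Delta_{i-1},\Delta_{i-1}]$ to each. The node $v$ itself favours $\lambda$ by a factor of at least $\Lambda_i\ge R\Delta_{i-1}^2$. This proves the claim.

Now let $a\in\inn(S)\cap P$. It suffices to show $a\in\conv(S\setminus\{a\})$, which is impossible for a hole. Suppose not, and take $f$ as in \eqref{eq:sep} for the set $S\setminus\{a\}$, with $\lambda$ as in \eqref{eq:term}. Choose $b\in S$ strictly beyond $a$ in direction~$\lambda$; then $b\ne a$. The positive numbers $q_\rho=X(b)_\rho/X(a)_\rho$ satisfy $q_\rho\le 4q_\lambda/R$ for $\rho\neq\lambda$. Hence
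\[
f(X(b))=\sum_\rho q_\rho t_\rho\le q_\lambda\Bigl(t_\lambda+\frac{4r^2}{R}\,|t_\lambda|\Bigr)<0,
\]
a contradiction.
\end{proof}

For gons we need a combinatorial model of halfspaces.

\begin{definition}[Cuts and boxes]
The \emph{cuts} of $\Omega_0$ are $\{-1\}$ and $\{+1\}$, and each of them is its own only \emph{box}. A cut of $\Omega_i$ is given by a threshold $\tau\in\{0,\dots,M\}$ and two cuts $A,B$ of $\Omega_{i-1}$. It is the set
\[
\{(s,y,z): s\le\tau,\ y\in A\}\ \cup\ \{(s,y,z): s>\tau,\ z\in B\}.
\]
Its boxes are the sets $\{(s,y,z): s\le\tau,\ y\in A'\}$ for the boxes $A'$ of $A$, and the sets $\{(s,y,z): s>\tau,\ z\in B'\}$ for the boxes $B'$ of~$B$.
\end{definition}

In other words, a cut is a decision tree. It sends each label to a leaf by comparing its numbers with thresholds, and then tests the sign at that leaf. Every cut of $\Omega_i$ has measure $1/2$ and is partitioned into $2^i$ boxes, some of which may be empty.

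\begin{lemma}\label{lem:cut}
Let $P\subset\Omega_m$ be generic with a common sign at the first leaf, let $S$ be a gon of $P$, and let $a\in S$. Then $a$ lies in a cut each of whose boxes contains at most $m+1$ elements of~$S$.
\end{lemma}

\begin{proof}
Take $f$ as in \eqref{eq:sep} for the set $S\setminus\{a\}$, with $\lambda$ as in \eqref{eq:term}. We may assume that no coefficient of $f$ vanishes. Let $\tilde f$ arise from $f$ by multiplying $f_\lambda$ by $4r$, and call $\tilde f_\rho V(p)_\rho$ the \emph{term of $p$ at the leaf $\rho$}. By \eqref{eq:term}, the term of $a$ at $\lambda$ is negative and larger in absolute value than all other terms of~$a$.

Let $v$ be an inner node of height $i$. Let $\varphi_v(p)$ be the largest absolute value of a term of $p$ below the right child of $v$, divided by the largest one below the left child. By the definition of $V$, there is a number $c_v>0$, independent of $p$, with
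\[
\varphi_v(p)\in\Lambda_i^{\,p_v}\cdot[\,c_v,\ c_v\Delta_{i-1}^2\,].
\]
Recall that $\Lambda_i>R^2\Delta_{i-1}^2$ and that $P$ is generic. Therefore $\varphi_v(p)$ increases with $p_v$, and at most one $p\in P$ has $\varphi_v(p)\in[1/R,R]$. We call such a label \emph{critical at~$v$}. Choose the threshold at $v$ so that $p\in P$ is sent to the left exactly if $\varphi_v(p)\le1$. At each leaf $\rho$, accept the sign opposite to that of~$f_\rho$.

The resulting cut sends each $p\in P$ to a term of largest absolute value, and it contains $p$ exactly if this term is negative. In particular, it contains~$a$. Let $p\in P$ lie in the cut, and suppose that $p$ is not critical at any node on its path. Then its negative term exceeds each of its other terms in absolute value by a factor larger than $R=8r^2$. Returning from $\tilde f$ and $V$ to $f$ and $X$ changes the ratio of two terms by a factor of at most $8r$. Hence $f(X(p))<0$, and so $p\notin S\setminus\{a\}$.

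A box corresponds to one path with $m$ inner nodes. It therefore contains at most $m$ elements of $S\setminus\{a\}$.
\end{proof}

We also use Chernoff's inequality: a binomial random variable with mean at most $t$ is at least $2t$ with probability at most $e^{-t/3}$.

\section{Point sets without large holes}\label{sec:holes}

In this section all labels are positive and $\mu$ is the uniform measure on~$Q_i$.

Call both subsets of the one-element set $Q_0$ \emph{tree-convex}. For $i\ge1$, call $K\subset Q_i$ tree-convex if
\[
K=\{(s,y,z): y\in A_s,\ z\in B_s\}
\]
for tree-convex sets $A_1\subset\dots\subset A_M$ and $B_1\supset\dots\supset B_M$ in $Q_{i-1}$.

By induction, $\inn(S)$ is tree-convex for every $S\subset Q_i$. Indeed, we can take $A_s=\inn(\{y:(t,y,z)\in S,\ t<s\})$ and $B_s=\inn(\{z:(t,y,z)\in S,\ t>s\})$. The same holds for $\cl(S)$, with weak inequalities.

The next lemma approximates tree-convex sets by members of a small family. It is essential that we measure the error on a logarithmic scale. The errors of the two subtrees are then averaged rather than added, so only the height of the tree enters the bound.

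\begin{lemma}\label{lem:approx}
Let $\beta=1+1/\log n$. There is a family $\mathcal S$ of subsets of $Q_m$ with $\ln|\mathcal S|\le (C_1m\log n)^{2m+1}$, where $C_1$ is a constant, such that the following holds. For every tree-convex $K\subset Q_m$ there are $K^-,K^+\in\mathcal S$ with
\[
K^-\subset K\subset K^+,\qquad \mu(K^-)\ge\mu(K)^{\beta},\qquad \mu(K^+)\le\mu(K)^{1/\beta}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\beta^{1/m}$, so that $\ln\alpha\ge 1/(2m\log n)$.

A tree-convex set $A\subsetneq Q_i$ has $\mu(A)\le1-M^{-i}$. This follows by induction, because some slice $A_s\times B_s$ has a factor that is a proper subset of $Q_{i-1}$. If $A$ is also nonempty and $i\le m$, we get
\[
M^{-m}\le\ln\frac1{\mu(A)}\le 2^m\ln M .
\]
Define the \emph{level} of such a set as $\lfloor\log_\alpha\ln(1/\mu(A))\rfloor$, and give $\emptyset$ and $Q_i$ the levels $+\infty$ and $-\infty$. Two sets of the same level satisfy
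\begin{equation}\label{eq:level}
\mu(A)^{\alpha}\le\mu(A')\le\mu(A)^{1/\alpha}.
\end{equation}
There are $O(m^2\log^2 n)$ possible levels. Let $q$ be twice their number.

Let $\mathcal S_0=\{\emptyset,Q_0\}$. Let $\mathcal S_i$ consist of all sets $\bigcup_{l=1}^q I_l\times A^l\times B^l$, where $I_1,\dots,I_q$ are consecutive, possibly empty intervals partitioning $[M]$, and $A^l,B^l\in\mathcal S_{i-1}$. Then $|\mathcal S_i|\le((M+1)|\mathcal S_{i-1}|^2)^q$. Hence $\ln|\mathcal S_i|+\ln(M+1)$ grows by a factor of at most $2q$ in each step. So $\mathcal S=\mathcal S_m$ satisfies $\ln|\mathcal S|\le(2q)^m\ln(2M+2)$, which is the required bound.

We show by induction on $i\le m$ that every tree-convex $K\subset Q_i$ has approximations in $\mathcal S_i$ as in the statement, with $\alpha^i$ in place of~$\beta$. For $i=0$ take $K^\pm=K$.

For $i\ge1$, the levels of $A_s$ and of $B_s$ are monotone in~$s$. We can therefore split $[M]$ into at most $q$ intervals on which both levels are constant. For $s$ in such an interval $I=[a,b]$ we have $A_a\subset A_s\subset A_b$ and $B_b\subset B_s\subset B_a$. Taking the union over these intervals, we put
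\[
K^-=\bigcup_I I\times A_a^-\times B_b^-,\qquad K^+=\bigcup_I I\times A_b^+\times B_a^+ .
\]
Clearly $K^-\subset K\subset K^+$. Let $x_s=\mu(A_s)\mu(B_s)$, so that $\mu(K)=\E_s\,x_s$ for uniform $s\in[M]$. The induction hypothesis, \eqref{eq:level} and Jensen's inequality give
\[
\mu(K^-)\ge\E_s\,x_s^{\alpha^i}\ge\mu(K)^{\alpha^i},\qquad
\mu(K^+)\le\E_s\,x_s^{1/\alpha^i}\le\mu(K)^{1/\alpha^i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holes}]
For $n<r$ the bound is trivial, so let $n\ge r$. Take $\mathcal S$ from Lemma~\ref{lem:approx} and put $D=\ln|\mathcal S|+2$. Let $P$ consist of $n$ independent uniform labels from~$Q_m$. With positive probability, $P$ is generic and has the following two properties.
\begin{enumerate}
\item[(i)] Every $A\in\mathcal S$ with $\mu(A)\ge D/n$ contains an element of $P$.
\item[(ii)] Every $A\in\mathcal S$ with $\mu(A)\le 6D/n$ contains fewer than $12D$ elements of $P$.
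\end{enumerate}
Indeed, (i) fails with probability at most $|\mathcal S|e^{-D}=e^{-2}$, and (ii) fails with probability at most $|\mathcal S|e^{-2D}\le e^{-2}$.

We will use twice that
\begin{equation}\label{eq:beta}
(x/n)^{1/\beta}\le x\,n^{1-1/\beta}/n\le 2x/n\qquad\text{for } x\ge1 .
\end{equation}
Let $S$ be a hole of~$P$. By Lemma~\ref{lem:inside}, the set $\inn(S)^-$ contains no element of $P$, so its measure is less than $D/n$ by~(i). Lemma~\ref{lem:approx} and \eqref{eq:beta} give $\mu(\inn(S))\le 2D/n$.

Every label in $\cl(S)\setminus\inn(S)$ agrees with some element of $S$ at some inner node. Hence
\[
\mu(\cl(S))\le \frac{2D}{n}+\frac{nr}{M}\le\frac{3D}{n}.
\]
Applying Lemma~\ref{lem:approx} and \eqref{eq:beta} again, we obtain $\mu(\cl(S)^+)\le 6D/n$. Since $S\subset\cl(S)^+$, property (ii) shows that $|S|<12D\le(Cm\log n)^{2m+1}$ for a suitable constant~$C$.

A generic projection of $P$ to $\R^d$ proves the first statement. It follows that $h^{(d)}(k)>n$ for every $n\ge2$ with $(Cm\log n)^{2m+1}<k$. Together with $h^{(d)}(k)\ge 2$, this is the second statement.
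\end{proof}

\section{Point sets without large gons}\label{sec:gons}

We now use the signs as well, and $\mu$ is the uniform measure on~$\Omega_i$. For a function $w$ on $\Omega_i$ and a set $U\subset\Omega_i$, we write $w(U)=\int_U w\,d\mu$. Put
\[
b_j=\tfrac12\bigl(\tfrac9{10}\bigr)^j,\qquad \gamma_j=\frac{b_{j-1}}{40},\qquad
T(i,j)=\frac{2^{i+1}(i+1)^j}{\gamma_1\cdots\gamma_j}.
\]
Since $i^j+i^{j-1}\le(i+1)^j$, we have
\begin{equation}\label{eq:T}
2\,T(i-1,j)+\frac{2}{\gamma_j}\,T(i-1,j-1)\le T(i,j)\qquad\text{for } i,j\ge1 .
\end{equation}

The following lemma says that if all boxes of a family of cuts have small weight, then so does the union of the family, no matter how many cuts it has.

\begin{lemma}\label{lem:light}
Let $w\colon\Omega_i\to[0,1]$ and $\eta>0$. Let $U$ be the union of a family of cuts of $\Omega_i$, all of whose boxes $B$ satisfy $w(B)\le\eta$. Then, for every $j\ge0$,
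\[
w(U)\le b_j\,\mu(U)+T(i,j)\,\eta .
\]
\end{lemma}

\begin{proof}
We may assume that the family is nonempty, and we use induction on~$i$. If $i=0$, then $w(U)\le2\eta$. If $j=0$, then one cut of the family has measure $1/2$ and weight at most $2^i\eta$, so
\[
w(U)\le\mu(U)-\tfrac12+2^i\eta\le\tfrac12\mu(U)+2^i\eta .
\]
Now let $i,j\ge1$. Write the cuts as triples $(\tau,A,B)$, and let $\tau_0$ and $\tau_1$ be the smallest and the largest threshold $\tau$ that occur. We split $U$ into three parts $U_{\rm left}$, $U_{\rm mid}$ and $U_{\rm right}$, according to whether the number $s$ at the root satisfies $s\le\tau_0$, $\tau_0<s\le\tau_1$ or $s>\tau_1$. Let
\[
G_s(y)=\frac1M\sum_{t\le s}\E_z\,w(t,y,z).
\]
If $(\tau,A,B)$ is in the family and $s\le\tau$, then every box $A'$ of $A$ satisfies $G_s(A')\le\eta$.

\medskip\noindent\emph{The outer parts.}
Suppose that $\ell_0=\tau_0/M$ is positive. For $s\le\tau_0$ all cuts turn left. We apply the induction hypothesis to the function $G_{\tau_0}/\ell_0$, the family of all the cuts $A$, and the bound $\eta/\ell_0$. Multiplying by $\ell_0$, we get
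\begin{equation}\label{eq:outer}
w(U_{\rm left})\le b_j\,\mu(U_{\rm left})+T(i-1,j)\,\eta .
\end{equation}
This is trivial if $\tau_0=0$. By symmetry, the same bound holds for $U_{\rm right}$.

\medskip\noindent\emph{The middle part.}
Suppose that $\ell=(\tau_1-\tau_0)/M$ is positive, and write $b=b_{j-1}$ and $\gamma=\gamma_j$. Let $Y_s=\{y:G_s(y)\ge\gamma\ell\}$. For each $y$, the values $s$ with $y\notin Y_s$ form an initial segment of $[M]$. So the labels $(s,y,z)$ with $y\notin Y_s$ have total weight at most $\gamma\ell$. Define $Z_s$ symmetrically, summing over $t\ge s$ and averaging over~$y$. The labels with $z\notin Z_s$ also have total weight at most $\gamma\ell$.

Fix $s$ with $\tau_0<s\le\tau_1$. Let $U'$ be the union of the cuts $A$ with $\tau\ge s$, and $U''$ the union of the cuts $B$ with $\tau<s$. Both unions are nonempty, so their measures $u'$ and $u''$ are at least $1/2$. The slice of $U$ at $s$ is $U_s=\{(y,z): y\in U'\text{ or }z\in U''\}$. Its measure $u=u'+u''-u'u''$ satisfies
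\[
u\ge\tfrac34\qquad\text{and}\qquad \frac{u}{u'u''}=\frac1{u'}+\frac1{u''}-1\le3 .
\]
Every box $A'$ of a cut $A$ with $\tau\ge s$ has $\mu(Y_s\cap A')\le G_s(A')/(\gamma\ell)\le\eta/(\gamma\ell)$. We apply the induction hypothesis, with $j-1$ in place of $j$, to the indicator function of $Y_s$, and likewise to that of~$Z_s$. With $\theta=T(i-1,j-1)\,\eta/(\gamma\ell)$ this gives
\[
x':=\mu(Y_s\cap U')\le bu'+\theta,\qquad x'':=\mu(Z_s\cap U'')\le bu''+\theta .
\]
Now
\[
\mu\bigl((Y_s\times Z_s)\cap U_s\bigr)\le x'(1-u'')+x''(1-u')+x'x'' .
\]
For $0\le x'\le u'$ and $0\le x''\le u''$, both partial derivatives of the right-hand side lie in $[0,1]$. Using $b\le1/2$, we can therefore bound it by
\[
bu'(1-u'')+bu''(1-u')+b^2u'u''+2\theta=b\bigl(u-(1-b)u'u''\bigr)+2\theta\le\tfrac56\,bu+2\theta .
\]
We sum over $s$, use $w\le1$, and add the weight $2\gamma\ell$ of the labels with $y\notin Y_s$ or $z\notin Z_s$. Since $\ell\le\frac43\mu(U_{\rm mid})$ and $\frac56b+\frac83\gamma=b_j$, we obtain
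\begin{equation}\label{eq:middle}
w(U_{\rm mid})\le\tfrac56\,b\,\mu(U_{\rm mid})+2\gamma\ell+2\theta\ell\le b_j\,\mu(U_{\rm mid})+\frac2{\gamma_j}\,T(i-1,j-1)\,\eta .
\end{equation}
The final bound is trivial if $\ell=0$. Adding \eqref{eq:middle} and the two bounds \eqref{eq:outer}, and using \eqref{eq:T}, completes the proof.
\end{proof}

\begin{proposition}\label{prop:gons}
There is a constant $C_2\ge1$ with the following property. If $j\ge1$, $\delta=(9/10)^j$ and $n\ge r\cdot2^{C_2j(j+\log m)}$, then there are at least $n/2$ points in general position in $\R^{r-1}$ whose gons have fewer than $3\delta n$ points.
\end{proposition}

\begin{proof}
Put $\eta=b_j/T(m,j)$. Since $\gamma_1\cdots\gamma_j=2^{-O(j^2)}$, the number $N=24m/(\eta\delta)$ is at most $r\cdot2^{O(j(j+\log m))}$, and so is $2N\ln N$. For large $C_2$ we thus have $n\ge2N\ln N$, which implies
\begin{equation}\label{eq:n}
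\frac{n}{\ln n}\ge\frac{24m}{\eta\delta}.
\end{equation}

Choose at most $1/\eta$ boxes in $\Omega_m$, and let $K$ be the complement of their union. Call a cut \emph{$K$-light} if each of its boxes $B$ satisfies $\mu(B\cap K)\le\eta$. The \emph{container} of $K$ is the intersection of $K$ with the union of all $K$-light cuts. By Lemma~\ref{lem:light}, applied to the indicator function of $K$, every container has measure at most $2b_j=\delta$.

A box is determined by a path, the thresholds along it, and a sign. So there are at most $2(2M+2)^m<n^{6m}$ boxes. By \eqref{eq:n}, the number of containers is at most $n^{6m/\eta}\le e^{\delta n/4}$.

Take $n$ independent uniform labels from~$\Omega_m$. The probability that some container receives at least $2\delta n$ of them is at most $e^{\delta n/4-\delta n/3}\le e^{-2}$. We fix a generic outcome in which this does not happen. At least $n/2$ of the labels have the same sign at the first leaf, and these form our point set~$P$.

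Let $S$ be a gon of~$P$. Call a box \emph{sparse} if it contains at most $m+1$ elements of~$S$. Start with $K=\Omega_m$. As long as some sparse box $B$ has $\mu(B\cap K)>\eta$, remove $B$ from~$K$. This stops after at most $1/\eta$ steps. By \eqref{eq:n}, it removes at most $(m+1)/\eta<\delta n$ elements of~$S$.

By Lemma~\ref{lem:cut}, every remaining element of $S$ lies in a cut whose boxes are all sparse. Such a cut is $K$-light for the final set $K$. So the remaining elements lie in the container of $K$, and $|S|<3\delta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gons}]
Let $c_1=1/(2C_2+6)$ and
\[
j=\Bigl\lfloor\frac{c_1L}{\sqrt L+\log\log2d}\Bigr\rfloor .
\]
It suffices to show $g^{(d)}(k)\ge\frac k8(10/9)^j$. This is trivial for $j=0$, so let $j\ge1$. Then $L\ge1/c_1\ge8$. Since $j\le\sqrt L$ and $m\le\log 2d$, we have
\[
C_2\,j(j+\log m)\le C_2c_1L\le L/2\le L-3 .
\]
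Put $\delta=(9/10)^j$ and $n=\lfloor k/(3\delta)\rfloor$. Then $n\ge k/(4\delta)\ge k/4\ge r\,2^{L-3}$, so Proposition~\ref{prop:gons} applies. It gives at least $k/(8\delta)$ points without a $k$-gon, and we project them generically to~$\R^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
Let $F(a)=g^{(d)}(a+1)-1$. This is the largest size of a set in general position whose gons have at most $a$ points. Take extremal sets for $a$ and for $b$. Replace each point of the first by a tiny copy of the second, and perturb slightly. A gon of the new set meets at most $a$ copies and has at most $b$ points in each. Hence $F(ab)\ge F(a)F(b)$.

Let $d$ be large and $a=\lceil d^{3/2}\rceil$. Theorem~\ref{thm:gons} gives $F(a)\ge a\cdot2^{c_2\sqrt{\log d}}$ for a constant $c_2>0$. Let $t$ be the largest integer with $a^t\le k-1$, and let $b=\lfloor(k-1)/a^t\rfloor$. Then $t\ge1$, $t\ge\log k/(4\log d)$ and $a^tb\ge k/4$. Therefore
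\[
g^{(d)}(k)>F(a)^t\,b\ge\tfrac k4\cdot2^{c_2t\sqrt{\log d}}\ge k^{1+c_2/(8\sqrt{\log d})}.\qedhere
\]
\end{proof}

\section{Discussion}

We have shown that random points in a stretched binary tree avoid large gons and large holes in dimensions where earlier constructions do not. As our examples are point sets, the bounds also hold for acyclic chirotopes of rank $d+1$, so they limit every upper bound that the SAT model of \cite{Scheucher} can certify. They are asymptotic, however. They do not improve the small values in \cite{Scheucher}, and they give no new bound on $H(d)$.

Two ranges remain open here. For gons, Theorem~\ref{thm:gons} gives an unbounded ratio $g^{(d)}(k)/k$ only if $k/d$ outgrows the powers of $\log d$. Does $k/d\to\infty$ suffice? For holes, Theorem~\ref{thm:holes} takes effect at $k=d^{\,\Theta(\log\log d)}$. It would be interesting to know whether, for some constant $a$, the number $h^{(d)}(d^{a})$ is already superpolynomial in~$d$.

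\end{document}
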